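# THE EFFICIENCY OF FIXED GAIN STOCHASTIC APPROXIMATION FOR LINEAR VANISHING FIELDS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## Abstract

When a random field vanishes identically at its root $\theta^*$, stochastic approximation with a fixed gain can converge geometrically. We ask for the best almost sure exponent attainable by any procedure, with unlimited memory and full knowledge of the noise law. The fields considered are of the form $A_n(\theta^*-\theta)$ with i.i.d. $p\times p$ matrices $A_n$. A fixed gain Newton recursion attains the exponent $\frac12\log(1+1/\rho)$, where $\rho$ is a spectral radius determined by the first two moments of $A_n$. We prove that this is optimal up to $O(1/p)$ for Gaussian matrices whose normalized covariance is of comparable size in all directions. It is optimal up to $o(1)$ as $p\to\infty$ if the mean and its inverse are bounded and the entries are independent, with variances of order $1/p$ and any common standardized law of finite entropy. Thus, unlike in the classical theory, the shape of this law cannot be exploited. The proof rests on an anisotropic Hardy inequality for the posterior density. We also show that, for quadratic costs, noise-free SPSA averaged over $m\gg\log p$ Gaussian perturbations is asymptotically efficient with a fixed Newton gain, among procedures that see only the gradient estimates.

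## 1 Introduction

Consider a random field $H(n,\theta,\omega)$, $n\ge1$, $\theta\in\mathbb R^p$, which takes the value zero at an unknown point $\theta^*$ for all $n$ and $\omega$. Gerencsér and Vágó [9] observed that the classical asymptotic covariance of stochastic approximation is then zero, and asked by how much the rate $n^{-1/2}$ can be improved. Under mixing and stability conditions they obtained almost sure geometric convergence, using a small fixed gain and resetting. This leaves open what the best exponent is, and whether a fixed gain comes close to it. We study these questions for linear fields

$$H(n,\theta,\omega)=A_n(\omega)(\theta^*-\theta),\tag{1}$$

where the $A_n$ are independent copies of a random matrix $A$.

At time $n\ge0$ a *procedure* chooses a query point $\theta_n$ and an estimate $\widehat\theta_n$, and then observes $Y_{n+1}=H(n+1,\theta_n,\omega)$. Both choices are arbitrary measurable functions of $Y_1,\dots,Y_n$ and of an independent random seed. They may depend on the law of $A$. The procedure *attains the exponent* $R$ if for every $\theta^*$

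$$\limsup_{n\to\infty}\frac1n\log|\widehat\theta_n-\theta^*|\le-R\qquad\text{almost surely}.$$

Let $R^*$ be the supremum of the attainable exponents.

**Noise-free SPSA:** Let $L$ be a quadratic cost with positive definite Hessian $B$ and minimizer $\theta^*$. We use the simultaneous perturbation method [16] in its random directions form, with $m$ independent standard normal vectors $\Delta_j$. The negative gradient is estimated by

$$\frac1m\sum_{j=1}^m\Delta_j\frac{L(\theta-c\Delta_j)-L(\theta+c\Delta_j)}{2c}=\Big(\frac1m\sum_{j=1}^m\Delta_j\Delta_j^T\Big)B(\theta^*-\theta).\tag{2}$$

This is a field of the form (1). So is the stochastic gradient of a least squares problem with an exact solution.

**Multiplicative observation noise:** Suppose that the plant $Z_{n+1}=\alpha Z_n-U_n$ is observed through $A_{n+1}Z_n$. Writing $\alpha^{-n}Z_n=Z_0-\theta_n$ turns a controller into a procedure for finding $\theta^*=Z_0$. Hence no controller keeps the state almost surely bounded for all $Z_0$ if $\log|\alpha|>R^*$.

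**Previous results:** If the noise does not vanish at $\theta^*$, efficiency is measured by the asymptotic covariance. The best matrix gain is the inverse Jacobian, which can be estimated [17] or replaced by averaging [15]. Matching minimax bounds are given in [7]. For a non-Gaussian noise law one does better by transforming the observations, and the limit is then set by the Fisher information [8].

For vanishing fields, geometric convergence of the stochastic gradient method has been studied under the name of interpolation, see [13] and, for sharp rates of that recursion, [11]. Worst-case bounds over classes of functions, up to constant factors, are given in [20].

The closest work is that of Ding, Peres, Ranade and Zhai [6] on the above control problem with $p=1$. For noise of mean 1 and variance $\sigma^2$, they show that the best linear controller has mean-square exponent $\frac12\log(1+\sigma^{-2})$, an expression related to the uncertainty threshold principle [3]. They also show that nonlinear controllers do strictly better for Gaussian noise, and that the exponent is finite for a class of smooth densities. They note an exponential gap between their upper and lower bounds. Further nonlinear strategies are studied in [19]. For general observation channels, [12] gives a necessary condition in terms of directed information, a quantity that itself depends on the controller.

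The *new feature* of this paper is a bound for all procedures that meets the exponent of a fixed gain recursion as $p\to\infty$. The difficulty is that an observation at $\theta_n$ carries Fisher information proportional to $|\theta_n-\theta^*|^{-2}$. This is unbounded and is controlled by the procedure, so the Bayesian Cramér–Rao bound [10] alone gives no rate. However, Hardy's inequality bounds the posterior mean of $|\theta_n-\theta^*|^{-2}$ by the information already collected. Information can therefore grow only by a fixed factor per step. We find a version of Hardy's inequality for which this factor is asymptotically exact. It holds for moments of order proportional to $p$, which allows us to pass from Gaussian to other laws.

## 2 The basic results

We write $|x|$ for the Euclidean norm, and $|x|_M^2=x^TMx$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|\cdot\|_r$ is the $L_r$-norm of a random variable. Differential entropy is denoted by $h$. The relative entropy and the quadratic Wasserstein distance between the laws of $Y$ and $Y'$ are $\mathrm{KL}(Y\|Y')$ and $W_2(Y,Y')$.

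**Condition 2.1** *We have $\mathrm E\|A\|^2<\infty$, and $B=\mathrm EA$ is nonsingular.*

Define the relative noise $V$, and two mutually adjoint maps on symmetric matrices, by

$$V=B^{-1}A-I,\qquad\Phi(P)=\mathrm E\,VPV^T,\qquad\Phi^*(M)=\mathrm E\,V^TMV.$$

Let $\rho$ be their spectral radius, assumed positive, and set

$$R_0=\frac12\log\Big(1+\frac1\rho\Big).$$

The *fixed gain Newton recursion* is

$$\theta_{n+1}=\theta_n+\lambda B^{-1}Y_{n+1},\qquad\lambda=\frac1{1+\rho},\qquad\widehat\theta_n=\theta_n.\tag{3}$$

The first theorem is the easy direction, and its proof is standard.

**Theorem 2.1** *Under Condition 2.1 the recursion (3) attains $R_0$. There is also a procedure, depending only on $p$, which attains $R_0$ for every such law.*

For the converse the noise must be spread over all directions. Conditions of the following kind are called flatness in random matrix theory [2].

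**Condition 2.2** *There are $0<a\le b$ such that for all vectors $u,x$ and all matrices $U$*

$$\mathrm E(u^TVx)^2\ge\frac ap|u|^2|x|^2,\qquad\mathrm E(\operatorname{tr}U^TV)^2\le\frac bp\|U\|_F^2.$$

Set $\tau=b/a$ and $d=p/\tau^6$. The entries of $V$ may be correlated; for instance, $\tau=2$ for the Gaussian orthogonal ensemble. Let $A^G$ be a Gaussian matrix whose entries have the same means and covariances as those of $A$, and let

$$D=\sup_{x\ne0}\mathrm{KL}(Ax\,\|\,A^Gx).$$

The quantities $\rho$, $D$ and $R^*$ are invariant under linear changes of coordinates, so Condition 2.2 may be checked in any basis.

**Theorem 2.2** *Assume Conditions 2.1 and 2.2, and let $d\ge4$. Then*

$$R_0\le R^*\le R_0+\frac{20}d+7\sqrt{\frac Dd}+\frac{2D}d.\tag{4}$$

*If $A$ is Gaussian, then $D=0$, and for every procedure and Lebesgue almost every $\theta^*$*

$$\liminf_{n\to\infty}\frac1n\log|\widehat\theta_n-\theta^*|\ge-R_0-\frac{20}d\qquad\text{almost surely}.\tag{5}$$

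The error term does not depend on the size of the noise. Its order $1/p$ in the Gaussian case cannot be improved, see Section 4.

If the entries of $A$ are independent and non-Gaussian, then $D$ is at least of order $p$, as is seen by taking a coordinate vector for $x$. A procedure can expose this non-Gaussian behaviour by displacing its query along a coordinate axis. Nevertheless it gains nothing in the limit.

**Condition 2.3** *We have $A_{ij}=B_{ij}+p^{-1/2}\sigma_{ij}\xi_{ij}$, where the $\xi_{ij}$ are independent copies of a variable $\xi$ with mean 0, variance 1 and finite differential entropy. For some $K\ge1$,*

$$\|B\|\le K,\qquad\|B^{-1}\|\le K,\qquad K^{-1}\le\sigma_{ij}\le K.$$

**Theorem 2.3** *There is a sequence $\varepsilon_p\to0$, depending only on $K$ and the law of $\xi$, such that for all large $p$ Condition 2.3 implies*

$$R_0\le R^*\le R_0+\varepsilon_p.$$

For example, if $\sigma_{ij}=\sigma$, then $\rho=\sigma^2\|B^{-1}\|_F^2/p$. In the control problem of Section 1, the recursion (3) is a memoryless linear feedback. In the Gaussian case with bounded $\tau$, and under Condition 2.3, the threshold for almost sure stabilization by arbitrary controllers is therefore $\alpha^2=(1+1/\rho)(1+o(1))$.

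## 3 The proofs

Write $X_n=\theta^*-\theta_n$. The standard facts (A1)–(A4) are stated in the Appendix.

*Proof of Theorem 2.1.* Fix $\rho'>\rho$ and put $M=\sum_{k\ge0}(\Phi^*/\rho')^k(I)$. Then $M\ge I$ and $\Phi^*(M)\le\rho'M$, so

$$\mathrm E|(I-\lambda B^{-1}A)x|_M^2\le\gamma|x|_M^2,\qquad\gamma=(1-\lambda)^2+\lambda^2\rho'.$$

For a matrix $\Lambda$ define the continuous function

$$c(\Lambda)=\max\Big\{\gamma,\ \sup_{|x|_M=1}\mathrm E|(I-\Lambda A)x|_M^2\Big\}.$$

Suppose that $\theta_{n+1}=\theta_n+\Lambda_nY_{n+1}$, where $\Lambda_n$ depends on the past and $\Lambda_n\to\lambda B^{-1}$ almost surely. Then $|X_n|_M^2/\prod_{i<n}c(\Lambda_i)$ is a nonnegative supermartingale, hence almost surely bounded. Thus $\limsup n^{-1}\log|X_n|\le\frac12\log\gamma$. As $\rho'\downarrow\rho$ we have $\gamma\to\rho/(1+\rho)$, so $R_0$ is attained. This covers (3).

If the law is unknown, we estimate the gain, in the spirit of [17]. At the times $n=k^2$ suspend the recursion and query, cyclically, one of the points $0$, $e_i$, $e_i+e_j$ with $i\le j$. The mean and the second moment matrix of $H(n,\theta,\omega)$ are polynomials in $\theta$ of degrees one and two, and are determined by their values at these points. Their leading coefficients determine $B$ and $\Phi$. Sample averages therefore give strongly consistent estimates of $B$ and $\rho$. Take $\Lambda_n=(1+\widehat\rho_n)^{-1}\widehat B_n^{-1}$, or zero while this is undefined. The suspended steps have density zero and do not affect the exponent. ∎

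**A Hardy inequality:** Assume Condition 2.2.

**Lemma 3.1** *We have $a\le\rho\le b$. There are symmetric matrices $P,M$ with $\Phi(P)=\rho P$, $\Phi^*(M)=\rho M$ and $\tau^{-1}I\le P,M\le I$.*

*Proof.* Condition 2.2, with $U=ux^T$, gives for all $P\ge0$

$$\frac ap(\operatorname{tr}P)I\le\Phi(P)\le\frac bp(\operatorname{tr}P)I,\tag{6}$$

and the same holds for $\Phi^*$. By Brouwer's theorem the map $P\mapsto\Phi(P)/\operatorname{tr}\Phi(P)$ has a fixed point among the positive semidefinite matrices of trace one. By (6) this eigenvector is positive definite, its condition number is at most $\tau$, and its eigenvalue lies in $[a,b]$. Every symmetric matrix lies between two multiples of it, and $\Phi$ preserves order, so the eigenvalue is $\rho$. Rescale to norm one, and argue likewise for $\Phi^*$. ∎

From now on $P$ and $M$ are these matrices. For $x\ne0$ set

$$N=PMP,\qquad\Sigma=\Sigma(x)=\Phi(xx^T),\qquad w=w(x)=\rho\operatorname{tr}(N\Sigma^{-1}).$$

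We need three estimates. First, $\tau^{-3}I\le N\le I$ and (6) give

$$w\ge\frac{p^2}{\tau^4|x|^2},\qquad\text{that is,}\qquad\frac{\tau^2p}{|x|^2}\le\frac wd.\tag{7}$$

Next, let $(e_k)$ be an orthonormal eigenbasis of $P$ and put $\Gamma_k=\mathrm E\,Vx(Ve_k)^T$, so that $\partial_k\Sigma=\Gamma_k+\Gamma_k^T$. The matrices $U_i=\mathrm E[(Vx)_iV]$ satisfy

$$\|U_i\|_F^2=\mathrm E[(Vx)_i\operatorname{tr}U_i^TV]\le\frac bp|x|\,\|U_i\|_F.$$

Hence $\sum_k\|\Gamma_k\|_F^2=\sum_i\|U_i\|_F^2\le b^2|x|^2/p$. Since $\|\Sigma^{-1}\|\le p/(a|x|^2)$, we get

$$\|\Sigma^{-1}\|^2\sum_k\|\Gamma_k\|_F^2\le\frac{\tau^2p}{|x|^2}\le\frac wd.\tag{8}$$

Finally, for a vector $v$ put $T_v=\Sigma^{-1/2}(\partial_v\Sigma)\Sigma^{-1/2}$. We have $u^T(\partial_v\Sigma)u=2\mathrm E(u^TVx)(u^TVv)$ and $\Sigma(v)\le\tau|v|^2|x|^{-2}\Sigma(x)$. The Cauchy–Schwarz inequality gives

$$\|T_v\|\le2\sqrt\tau\,|v|/|x|.\tag{9}$$

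**Lemma 3.2** *Let $X$ have a continuously differentiable density $\pi$ on $\mathbb R^p$, and let $2\le r<d$. Then*

$$\Big(1-\frac rd\Big)\big\|w(X)^{1/2}\big\|_r\le\big\|\,|\nabla\log\pi(X)|_N\big\|_r.$$

If $V$ has i.i.d. entries, then $w=p^2/|x|^2$, and this is the classical Hardy inequality. We follow the familiar proof by a vector field, see [14]. The new point is the choice of that field.

*Proof.* Define

$$F(x)=P\,\mathrm E\big[V^TMP\,\Sigma(x)^{-1}Vx\big].$$

For any vector $v$, the Cauchy–Schwarz inequality and $\Phi^*(M)=\rho M$ give

$$(v^TF)^2\le\mathrm E|VPv|_M^2\cdot\mathrm E|P\Sigma^{-1}Vx|_M^2=\rho|v|_N^2\operatorname{tr}(N\Sigma^{-1})=|v|_N^2\,w.\tag{10}$$

In particular $|F|\le\sqrt w$.

Let $P_k\in(0,1]$ be the eigenvalues of $P$. Differentiating first the last factor $x$ and then $\Sigma^{-1}$, we get

$$\operatorname{div}F=\operatorname{tr}\big(MP\Sigma^{-1}\Phi(P)\big)-\sum_kP_k\operatorname{tr}\big(MP\Sigma^{-1}(\Gamma_k+\Gamma_k^T)\Sigma^{-1}\Gamma_k\big).$$

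The first term equals $w$, because $\Phi(P)=\rho P$. By (8) the sum is at most $2w/d$ in absolute value. Also $|\partial_vw|\le\|T_v\|w$, so (7) and (9) give $|\nabla\log w|\le2\sqrt w/d$. Consequently

$$\operatorname{div}(w^{r/2-1}F)\ge w^{r/2}\Big(1-\frac2d-\frac{r-2}d\Big)=\Big(1-\frac rd\Big)w^{r/2}.$$

Multiply by $\pi$ and integrate by parts. To justify this, note that $w^{r/2-1}F$ is homogeneous of degree $1-r$, and that $\int|x|^{-r}\pi<\infty$ since $r<p$. Cutoffs at the origin and at infinity, with gradients $O(1/|x|)$, therefore contribute terms that tend to zero. By (10) and Hölder's inequality,

$$\Big(1-\frac rd\Big)\mathrm Ew^{r/2}\le\mathrm E\big[w^{(r-1)/2}|\nabla\log\pi|_N\big]\le(\mathrm Ew^{r/2})^{1-1/r}\big\|\,|\nabla\log\pi|_N\big\|_r.$$

Since $0<\mathrm Ew^{r/2}<\infty$, the claim follows. ∎

**Gaussian fields:** In the rest of this section $\theta^*$ is a standard normal vector, independent of the matrices and the seed.

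**Lemma 3.3** *Let $A$ be Gaussian and let $2\le r\le d/2$. There is a constant $C$, independent of $n$ and of the procedure, such that*

$$\big\|\,|\widehat\theta_n-\theta^*|^{-1}\big\|_r\le C\exp\{n(R_0+10r/d)\}.$$

*Proof.* Multiplying the observations by $B^{-1}$, we may assume that $B=I$. Let $f(y|x)$ be the normal density with mean $x$ and covariance $\Sigma(x)$. For $y\ne0$ it extends to a smooth function of $x\in\mathbb R^p$ that vanishes at $x=0$. Given the seed and $Y_1,\dots,Y_n$, the vector $\theta^*$ thus has the smooth density

$$\pi_n(\vartheta)\propto e^{-|\vartheta|^2/2}\prod_{i=1}^nf(Y_i|\vartheta-\theta_{i-1}).$$

Put $S_n=\nabla\log\pi_n(\theta^*)$, $s_n=\|\,|S_n|_N\|_r$ and $t=r/d$. Apply Lemma 3.2 conditionally, raise to the power $r$, and take expectations. This gives

$$(1-t)\|w(X_n)^{1/2}\|_r\le s_n,\tag{11}$$

and the same with $\widehat\theta_n$ in place of $\theta_n$.

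Now condition also on $\theta^*$, and write $x=X_n$. The vector $g=\Sigma^{-1/2}(Y_{n+1}-x)$ is standard normal. Differentiation of $\log f$ gives

$$S_{n+1}=S_n+\Sigma^{-1/2}g+q(g),\qquad q_k(g)=\tfrac12\big(g^TT_{e_k}g-\operatorname{tr}T_{e_k}\big).$$

The last two terms are centered and uncorrelated. By (8), $\mathrm E|q|^2=\frac12\sum_k\|T_{e_k}\|_F^2\le2w/d$. Thus the function $\psi(g)=|S_{n+1}|_N$ satisfies

$$\|\psi\|_2^2\le|S_n|_N^2+\frac w\rho+\frac{2w}d,$$

where the norm is taken with respect to $g$ only. By (9) and $N\le I$,

$$|\nabla\psi(g)|\le\|\Sigma^{-1/2}\|+2\sqrt\tau\,|g|/|x|.$$

We have $\|\Sigma^{-1}\|\le\tau p/(\rho|x|^2)$, and $\|\,|g|\,\|_r^2\le p+r-2\le2p$ by (A1). So (7) gives $\|\,|\nabla\psi|\,\|_r^2\le(2/\rho+16)w/d$. Applying (A1) to $\psi$, we obtain

$$\|\psi\|_r^2\le|S_n|_N^2+\kappa\,w(X_n),\qquad\kappa=\frac{1+2t}\rho+16t.$$

Take the $L_{r/2}$-norm with respect to the conditioning variables and use (11):

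$$s_{n+1}^2\le\Big(1+\frac\kappa{(1-t)^2}\Big)s_n^2\le\Big(1+\frac1\rho\Big)\frac{1+16t}{(1-t)^2}\,s_n^2\le e^{2R_0+20t}s_n^2.$$

The last step uses $t\le1/2$. Since $s_0<\infty$, the lemma follows from (7) and the version of (11) for $\widehat\theta_n$. ∎

*Proof of Theorem 2.2.* Lemma 3.3 with $r=2$, Markov's inequality and the Borel–Cantelli lemma give (5) under the normal prior. By Fubini's theorem it holds for almost every $\theta^*$.

For (4), take a procedure attaining $R$. Let $\mathbb P$ and $\mathbb Q$ be the joint laws of $\theta^*$, the seed and $Y_1,\dots,Y_n$ when it is run with $A$ and with $A^G$, respectively. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le nD$. Put $L_n=\log^+(1/|\widehat\theta_n-\theta^*|)$. By (A2) and Lemma 3.3,

$$r\,\mathrm E_{\mathbb P}L_n\le nD+\log\big(1+C^re^{rn(R_0+10r/d)}\big).$$

Fatou's lemma gives $\liminf\mathrm E_{\mathbb P}L_n/n\ge R$. Hence $R\le R_0+10r/d+D/r$. The choice $r=\min\{d/2,\ 2+\sqrt{Dd/10}\}$ yields (4). ∎

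**Remark:** Both proofs have a local version for nonlinear fields. Suppose that, given the past, the law of an observation depends only on $x=\theta^*-\theta$. Let it have finite second moments, mean $Bx+o(|x|)$ and covariance $B\Sigma(x)B^T+o(|x|^2)$ as $x\to0$. The supermartingale argument shows that (3) has exponent at least $R_0$ almost surely on the event that it converges to $\theta^*$. Suppose also that the relative entropy $D(x)$ of this law with respect to that of $A^Gx$ is bounded. Then $\mathrm{KL}(\mathbb P\|\mathbb Q)=\sum_{i<n}\mathrm E_{\mathbb P}D(X_i)$. So the upper bound in (4) holds with $D=\limsup_{x\to0}D(x)$ for all procedures whose query points converge to $\theta^*$ almost surely.

**Simulation by a Gaussian field:** For Theorem 2.3 we compare an observation with a Gaussian observation made at a *different* point. The shift is guessed at random, and Lemma 3.3 is strong enough to absorb the cost of guessing. The idea of treating the order of magnitude of $X_n$ as side information is taken from [6].

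**Lemma 3.4** *(a) Assume Conditions 2.1 and 2.2. Let $\mathcal Z\subset\mathbb R^p$ be finite, and let $\zeta_z$, $z\in\mathcal Z$, be random vectors independent of $A^G$. Suppose that for $1\le|x|<2$ there is a measurable choice $z=z(x)\in\mathcal Z$ with*

$$\mathrm{KL}\big(Ax\,\|\,A^G(x-z)+\zeta_z\big)\le D'.$$

*Then for $2\le r\le d/2$*

$$(r-1)R^*\le r(R_0+10r/d)+D'+\log|\mathcal Z|+3.$$

*(b) Let $p\ge2$. If a random vector $\zeta$ with a density satisfies $\mathrm{KL}(Ax\|\zeta)\le D'$ for $1\le|x|<2$, then $(p-1)R^*\le D'+3$.*

*Proof.* We may assume $D'<\infty$. In both cases $Ax$ then has a density for $x\ne0$. By induction, the posterior law of $\theta^*$ has a density and $X_n\ne0$ almost surely. Take a procedure attaining $R$, and set $\theta_{-1}=0$. In case (a) record the auxiliary variables

$$\ell_i=\lfloor\log_2|X_i|\rfloor\quad(i\ge-1),\qquad z_i=z(2^{-\ell_i}X_i)\quad(i\ge0).$$

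Let $\mathbb P$ be the law of $\theta^*$, the seed, $\ell_{-1}$ and $(\ell_i,z_i,Y_{i+1})_{0\le i<n}$.

We first predict $\ell_i$ from the past. Let $\mu_i=\min_{-1\le j<i}\ell_j$, and let $j$ be the first index attaining the minimum. Put

$$\bar\ell_i=\big\lfloor\log_2\big(|\theta_i-\theta_j|+2^{\mu_i+1}\big)\big\rfloor.$$

Since $|X_j|<2^{\mu_i+1}$, we have $\ell_i\le\bar\ell_i$. If $|\theta_i-\theta_j|\ge2^{\mu_i+2}$, then $|X_i|\ge|\theta_i-\theta_j|/2$ and $\bar\ell_i-\ell_i\le2$. Otherwise $\bar\ell_i\le\mu_i+2$. In either case

$$0\le\bar\ell_i-\ell_i\le2+\mu_i-\mu_{i+1}.\tag{12}$$

Define a second law $\mathbb Q$ on the same variables, with the same prior and seed. Draw $\ell_{-1}=k\in\mathbb Z$ with probability $2^{-|k|}/3$. At time $i$ do the following.

1. Compute $\theta_i$ and $\bar\ell_i$ from the past by the same rules as under $\mathbb P$.
2. Draw $\ell_i=\bar\ell_i-k$ with probability $2^{-k-1}$, $k\ge0$, and draw $z_i$ uniformly from $\mathcal Z$.
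3. Query the Gaussian field at $\theta_i+2^{\ell_i}z_i$, add an independent copy of $2^{\ell_i}\zeta_{z_i}$, and call the result $Y_{i+1}$.

This is a randomized procedure for the Gaussian field. Let $L_n$ be the maximum of $\log^+(1/|\theta-\theta^*|)$ over $\theta\in\{\theta_0,\dots,\theta_{n-1},\widehat\theta_n\}$. Each of these points is an estimate to which Lemma 3.3 applies, so

$$\mathrm E_{\mathbb Q}e^{rL_n}\le1+(n+1)C^re^{rn(R_0+10r/d)}.\tag{13}$$

Under $\mathbb P$ the bounds (12) telescope, and $(\mu_0-\mu_n)\log2\le L_n+\log^+|\theta^*|+\log2$. Therefore

$$\log\frac{d\mathbb P}{d\mathbb Q}\le L_n+n(3+\log|\mathcal Z|)+\sum_{i=1}^n\iota_i+c(\theta^*).$$

Here $c(\theta^*)$ is integrable and does not depend on $n$, and $\iota_i$ is the conditional log-likelihood ratio of $Y_i$. By scaling and the hypothesis, $\iota_i$ is integrable with mean at most $D'$. Insert this bound in $\mathrm E_{\mathbb P}\exp\{rL_n-\log(d\mathbb P/d\mathbb Q)\}\le\mathrm E_{\mathbb Q}e^{rL_n}$ and use Jensen's inequality:

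$$(r-1)\mathrm E_{\mathbb P}L_n\le\log\mathrm E_{\mathbb Q}e^{rL_n}+n(D'+\log|\mathcal Z|+3)+O(1).$$

Now (13) and Fatou's lemma prove (a).

For (b), omit $z_i$, and under $\mathbb Q$ let $Y_{i+1}$ be an independent copy of $2^{\ell_i}\zeta$. All estimates are then independent of $\theta^*$ under $\mathbb Q$. Hence $\mathrm E_{\mathbb Q}e^{rL_n}=O(n)$ for $1<r<p$. The same argument gives $(r-1)R\le D'+3$, and we let $r\uparrow p$. ∎

**Independent entries:** The next lemma converts a coupling into a bound on relative entropy.

**Lemma 3.5** *Let $Y,Y'$ have finite second moments, let $h(Y)$ be finite, and let $g$ be an independent standard normal vector. Then for $s>0$*

$$\mathrm{KL}(Y\,\|\,Y'+\sqrt2\,sg)\le h(Y+sg)-h(Y)+\frac{W_2(Y,Y')^2}{2s^2}.$$

*Proof.* Let $g'$ be an independent copy of $g$, and compare the pairs $(Y+sg,\,Y)$ and $(Y'+sg,\,Y'+sg+sg')$. By convexity, the relative entropy of their first components is at most $W_2(Y,Y')^2/(2s^2)$.

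Let $f,\tilde f,\varphi$ be the densities of $Y$, $Y+sg$ and $sg$. Given that the first component equals $u$, the second has density $f(y)\varphi(u-y)/\tilde f(u)$ in the first pair and $\varphi(u-y)$ in the second. The mean logarithm of their ratio is $h(Y+sg)-h(Y)$. Apply the chain rule, and then discard the first components. ∎

*Proof of Theorem 2.3.* We have $\mathrm E(\operatorname{tr}U^TV)^2=p^{-1}\sum_{i,j}\sigma_{ij}^2(B^{-T}U)_{ij}^2$. Thus Condition 2.2 holds with $a=K^{-4}$ and $b=K^4$. Hence $d=p/K^{48}$ and $R_0\le\frac12\log(1+K^4)$. Fix $0<\eta\le1/4$, and let $1\le|x|<2$.

By (A3) we can choose $t>0$ with $h(\xi+Ktg_1)-h(\xi)\le\eta/2$, where $g_1$ is an independent standard normal variable. Put $s=t/\sqrt p$. The coordinates of $\sqrt p\,Ax$ are independent. Each is a constant plus a sum $\sum_jc_j\xi_{ij}$ with $|c|\ge1/K$. So (A3) gives

$$h(Ax+sg)-h(Ax)\le\eta p/2.\tag{14}$$

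For $0<\epsilon<1$ write $x=x'+x''$, where $x'$ retains the coordinates larger than $\epsilon$ in absolute value. There are at most $4/\epsilon^2$ of them. Let $z=z(x)$ be obtained by rounding the coordinates of $x'$ towards zero to multiples of $\epsilon^2$. Then $|z-x'|\le2\epsilon$, and $z$ ranges over a set $\mathcal Z$ with

$$\log|\mathcal Z|\le4\epsilon^{-2}\log(5p/\epsilon^2).$$

Let $\delta(\epsilon)$ be the supremum of $W_2(\sum_jc_j\xi_{1j},\,|c|g_1)$ over all finite vectors $c$ with $|c|\le2K$ and $\max_j|c_j|\le K\epsilon$. Then $\delta(\epsilon)\to0$ as $\epsilon\to0$. Indeed, any sequence of such vectors with $\epsilon\to0$ has a subsequence along which $|c|$ converges. Along it, Lindeberg's theorem and (A4) show that the distance tends to zero.

Coupling the rows independently gives $W_2(Ax'',A^Gx'')\le\delta(\epsilon)$. The vectors $Ax'$ and $Ax''$ are independent, since they involve different columns. Let $A'$ be a copy of $A$ independent of $A^G$. It follows that

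$$W_2(Ax,\ A'x'+A^Gx'')\le\delta(\epsilon).$$

Moreover $\mathrm E|(A'-A^G)(z-x')|^2\le8K^2\epsilon^2$, so

$$W_2\big(Ax,\ A'z+A^G(x-z)\big)\le\delta(\epsilon)+3K\epsilon.$$

Choose $\epsilon$, independently of $p$, so that the right hand side is at most $t\sqrt\eta$. By (14) and Lemma 3.5, the hypothesis of Lemma 3.4(a) holds with $\zeta_z=A'z+\sqrt2\,sg$ and $D'=\eta p$. Take $r=\sqrt\eta\,d$, which is admissible for large $p$. We get

$$R^*-R_0\le\frac{\frac12\log(1+K^4)+10r\sqrt\eta+\eta p+4\epsilon^{-2}\log(5p/\epsilon^2)+3}{r-1}.$$

This bound does not depend on $B$ or on the $\sigma_{ij}$, and it tends to $(10+K^{48})\sqrt\eta$ as $p\to\infty$. Since $\eta$ is arbitrary, the theorem follows. ∎

## 4 Examples

**Averaged SPSA:** We return to the field (2). A procedure in our sense sees only the gradient estimates, and not the individual perturbations or function values. Because of rotational symmetry, Lemma 3.4(b) gives a sharper bound here than Theorem 2.2.

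**Theorem 4.1** *For the field (2), with $p\ge2$ and $m\ge1$, we have*

$$R_0=\frac12\log\Big(1+\frac m{p+1}\Big),\qquad R_0\le R^*\le\frac{pR_0+\frac12\log p+C}{p-1},$$

*where $C$ is an absolute constant. In particular, $R^*/R_0\to1$ if $p\to\infty$ and $m/\log p\to\infty$.*

*Proof.* Replacing $\theta$ by $B\theta$, we may take $B=I$. Then $\Phi(I)=(p+1)I/m$, which gives $\rho$. Let $\omega_p$ be the area of the unit sphere, so that $\omega_p\le\sqrt p\,(2\pi e/p)^{p/2}$ by Stirling's formula. Put $Y=Ae_1$ and $c=\mathrm E\log|Y|$, and let $\zeta$ have the density

$$\frac1{2\omega_p|y|^p}\exp\big\{-\big|\log|y|-c\big|\big\}.$$

By rotation and scaling, for $1\le|x|<2$,

$$\mathrm{KL}(Ax\|\zeta)\le\log\omega_p+p\,\mathrm E\log|Y|-h(Y)+\mathrm E\big|\log|Y|-c\big|+2\log2.$$

We can write $Y=(Z,\sqrt{Z/m}\,g)$, where $mZ$ is $\chi_m^2$ and $g$ is an independent standard normal vector in $\mathbb R^{p-1}$. Thus

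$$|Y|^2=\frac Zm\big(mZ+|g|^2\big),\qquad h(Y)=h(Z)+\frac{p-1}2\,\mathrm E\log\frac{2\pi eZ}m.$$

The variances of $\log\chi_k^2$ are bounded in $k$, so $\mathrm E|\log|Y|-c|$ is bounded. Jensen's inequality gives $\mathrm E\log(mZ+|g|^2)\le\log(m+p-1)$ and $\mathrm E\log Z\le0$. By (A3), $h(Z)\ge h(\chi_1^2)-\frac12\log m$. Altogether

$$\mathrm{KL}(Ax\|\zeta)\le\frac p2\log\frac{m+p-1}p+\frac12\log p+O(1)\le pR_0+\frac12\log p+O(1).$$

Apply Lemma 3.4(b). The last claim follows because $pR_0$ is at least a constant multiple of $\min\{m,p\}$. ∎

**The order of the error:** Let $A-I$ have i.i.d. centered normal entries of variance $\sigma^2/p$. Then $\rho=\sigma^2$ and $d=p$. Under (3) the ratios $|X_{n+1}|^2/|X_n|^2$ are i.i.d. copies of

$$\big|(1-\lambda)e_1-\lambda\sigma g/\sqrt p\big|^2=(1-\lambda)U,$$

where $\mathrm EU=1$, $\operatorname{Var}U=2\lambda(2-\lambda)/p$ and $\mathrm E(U-1)^4=O(p^{-2})$. The recursion therefore attains $R_0-\frac12\mathrm E\log U$. Since $u-1-\log u\ge\frac14[(u-1)^2-(u-1)^4]$, we obtain for $p\ge4$

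$$\frac{\lambda(2-\lambda)}{4p}-O(p^{-2})\le R^*-R_0\le\frac{20}p.$$

**Discrete noise:** The entropy assumption in Condition 2.3 cannot be dropped. Suppose that $A$ takes finitely many values, and query the point $0$ repeatedly. The probability of each observed value belongs to a known finite set. Rounding the empirical frequencies therefore eventually gives the exact law of $A\theta^*$, and hence its mean $B\theta^*$. Thus $R^*=\infty$.

## 5 Conclusion

For the linear vanishing fields considered here, the spectral radius $\rho$ takes over the role of the classical asymptotic covariance. A fixed gain attains the exponent $\frac12\log(1+1/\rho)$. For flat Gaussian noise, and for independent entries satisfying Condition 2.3, no use of memory, nonlinearity or knowledge of the noise law improves it in the limit $p\to\infty$.

The results do not determine $R^*$ in a fixed dimension, and they say nothing new about the scalar problem of [6]. For nonlinear fields they are only local. An open problem is to find the quantity that replaces $\rho$ when the matrices $A_n$ are dependent, for instance $L$-mixing as in [9].

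## 6 Appendix

We collect the standard facts used above.

**(A1)** Let $g$ be a standard normal vector. Let $\psi$ be locally Lipschitz, with $\psi$ and $\nabla\psi$ of polynomial growth. Then for $r\ge2$

$$\|\psi(g)\|_r^2\le\|\psi(g)\|_2^2+(r-2)\big\|\,|\nabla\psi(g)|\,\big\|_r^2.$$

This is the moment estimate of [1]. It follows by integrating $\frac d{dr}\|\psi\|_r^2\le\|\,|\nabla\psi|\,\|_r^2$, a consequence of the Gaussian logarithmic Sobolev inequality for $|\psi|^{r/2}$ and Hölder's inequality.

**(A2)** Relative entropy is jointly convex, obeys the chain rule, and does not increase on passing to marginals. For $f\ge0$ we have $\mathrm E_{\mathbb P}f\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathrm E_{\mathbb Q}e^f$.

**(A3)** Let $\xi_j$ be independent copies of a variable $\xi$ with finite variance and finite entropy. Let $\xi_c=\sum_jc_j\xi_j$ with $|c|=1$, and let $g_1$ be an independent standard normal variable. The entropy power inequality gives $h(\xi_c)\ge h(\xi)$. Moreover

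$$h(\xi_c+tg_1)-h(\xi_c)\le h(\xi+tg_1)-h(\xi),$$

and the right hand side decreases to zero as $t\downarrow0$. Indeed, with $J$ denoting Fisher information, de Bruijn's identity states that $h(\xi+tg_1)-h(\xi)=\frac12\int_0^{t^2}J(\xi+\sqrt v\,g_1)\,dv$. Stam's inequality gives $J(\xi_c+\sqrt v\,g_1)\le J(\xi+\sqrt v\,g_1)$. See [4, 5].

**(A4)** Convergence in $W_2$ is equivalent to weak convergence together with convergence of the second moments [18, Theorem 6.9].
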